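# A Mutual Fund Theorem for Almost Second-degree Stochastic Dominance in Sub-Gaussian Markets

Claude

*Autonomous unpublished manuscript*

Almost second-degree stochastic dominance (ASSD) considers investors whose utility curvature varies by a factor of at most $\tau$. When $\tau=1$, one risky fund serves all of them. We ask how many funds are needed when $\tau>1$, in a one-period market with a risk-free asset and unrestricted short sales. Suppose that returns are sub-Gaussian with constant $K$, after allowing for $d$ factors and random volatility. We prove that polynomially many funds in $1/\varepsilon$ give every such investor a fraction $1-\varepsilon$ of her optimal utility gain, whatever the number of assets. No independence or symmetry is assumed. For fixed $\tau$ and $K\to\infty$, the optimal degree of the polynomial is asymptotic to
$$\ln K\Big/\ln\frac{\sqrt\tau+1}{\sqrt\tau-1}.$$
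Both main assumptions are needed. For every $\tau>1$, any unbounded relaxation of sub-Gaussian moment growth destroys the polynomial bound. Without the curvature bound, there are sub-Gaussian markets in which a prescribed positive fraction of the gain requires as many funds as assets.

*Key words:* portfolio optimization; almost stochastic dominance; mutual fund separation; stochastic spanning; Kolmogorov width

## 1. Introduction

Mean-variance (MV) analysis (Markowitz 1952) owes much of its usefulness to fund separation: all investors can combine the risk-free asset with the same risky fund (Tobin 1958). Second-degree stochastic dominance (SSD) respects all increasing concave utility functions, but in general has no such structure.

ASSD, introduced by Leshno and Levy (2002) and corrected by Tzeng et al. (2013), lies between the two. It considers utility functions whose second derivative varies by a factor of at most $\tau$. Luo et al. (2024) gave a method for computing portfolios that dominate a benchmark by ASSD. They observed that the solutions lie on the MV frontier as $\tau\to1$ and approach the SSD solution as $\tau\to\infty$. This raises a structural question. Does a form of fund separation survive between these extremes, so that one short list of funds serves the whole ASSD class?

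Exact separation is known to be exceptional. It requires special preferences (Cass and Stiglitz 1970) or special distributions (Ross 1978), of which elliptical laws and their extensions are the main examples (Chamberlain 1983, Framstad 2026). Approximate results are available for small risks (Samuelson 1970), for hyperbolic absolute risk aversion (Franke and Graf 2011), and for continuous-time diffusion markets (Dokuchaev 2011). Arvanitis et al. (2019) developed tests of whether a given set of assets spans a larger one for all risk-averse investors. These works do not bound the number of funds for a nonparametric utility class under general dependence.

Mathematically, the question concerns the Kolmogorov width of a family of solutions, that is, how well one low-dimensional subspace approximates all of them. The closest general theory assumes that solutions depend holomorphically on parameters (Cohen and DeVore 2016, Bachmayr and Cohen 2017, Li and Zhang 2026). Under ASSD, marginal utility is only Lipschitz, so that assumption fails.

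We study one-period markets with a risk-free asset and unrestricted short sales. The contributions are as follows.

- We prove an approximate fund theorem for the entire ASSD class. In conditionally sub-Gaussian markets with constant $K$ and $d$ factors, the number of funds is polynomial in $1/\varepsilon$, linear in $d$, and independent of the number of assets (Theorem 1).
- We determine the optimal exponent asymptotically as $K\to\infty$, including its leading constant. For $\tau\ge2$ and $K\ge8\tau$, it is of order $\sqrt\tau\ln K$ (Theorem 2).
- We locate the boundary of the result. Among conditions on the growth of portfolio moments, the sub-Gaussian ones are exactly those that yield a polynomial bound (Theorem 3). Under SSD, no bound independent of the number of assets exists (Proposition 3).

The upper bound combines two known tools. One is the Peaceman–Rachford iteration (Lions and Mercier 1979), whose sharp contraction rate appears in Giselsson and Boyd (2017). The other is the chaining of information bounds for sub-Gaussian variables (Dudley 1967, Russo and Zou 2016, Asadi et al. 2018). Bachmayr and Cohen (2017) bounded widths by tracking rank along a linear iteration. Our iteration is nonlinear and does not preserve low rank, so we track a multiscale entropy instead. The lower bounds adapt the chain examples of convex optimization (Nesterov 2004) to a tree, with branches selected by parity functions as in Bernstein and Vazirani (1997).

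Section 2 gives the setting. Section 3 presents the fund theorem and an iterative method for building funds. Section 4 establishes sharpness. Sections 5 and 6 contain the discussion and conclusion, and Appendix A contains the proofs.

## 2. Preliminaries

A *market* is the linear span $V$ of finitely many square-integrable excess returns over a risk-free asset. Its elements are called portfolios. We write $\langle X,Y\rangle=\mathbb E[XY]$, $\|X\|^2=\mathbb E X^2$, and $P$ for the orthogonal projection onto $V$. A list of $k$ funds spans a subspace $W\subseteq V$ of dimension at most $k$. The risk-free asset is not counted as a fund.

For $\tau>1$, let $U(\tau)$ be the set of differentiable $u:\mathbb R\to\mathbb R$ such that, for some $c>0$,
$$c\le-\frac{u'(x)-u'(y)}{x-y}\le c\tau\qquad(x\ne y).$$
For outcomes in an interval $[a,b]$, $\tau$-ASSD is equivalent to unanimous preference by all twice differentiable, increasing, concave $u$ on $[a,b]$ with $\sup(-u'')\le\tau\inf(-u'')$ (Tzeng et al. 2013). Each nonlinear such $u$ extends to a member of $U(\tau)$ by quadratic continuation, and the linear ones are limits of members. Unanimous preference in $U(\tau)$ therefore implies $\tau$-ASSD on every interval containing the outcomes.

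The *gain* of investor $u$ from a subspace $W$ is
$$G_u(W)=\sup_{X\in W}\mathbb E u(X)-u(0).$$
For $u\in U(\tau)$ there is a unique optimal portfolio $X_u\in V$, characterized by $Pu'(X_u)=0$. If $u$ is scaled so that $c=1$, then
$$\tfrac12\|X-X_u\|^2\le\mathbb E u(X_u)-\mathbb E u(X)\le\tfrac\tau2\|X-X_u\|^2\qquad(X\in V).\tag{1}$$

**Definition 1 (Approximate separation).** Let $0<\varepsilon<1$. A subspace $W\subseteq V$ is *$\varepsilon$-separating* if $G_u(W)\ge(1-\varepsilon)G_u(V)$ for all $u\in U(\tau)$.

Let $X^{\varepsilon}$ denote the lottery that pays $X$ with probability $1-\varepsilon$ and zero excess return otherwise.

**Proposition 1.** *A subspace $W$ is $\varepsilon$-separating if and only if, for every $X\in V$, there is an $X'\in W$ with $\mathbb E u(X')\ge\mathbb E u(X^\varepsilon)$ for all $u\in U(\tau)$.*

Proposition 1 turns approximate separation into a dominance statement, since the same $X'$ works for all investors. In particular, anyone in $U(\tau)$ who prefers $X$ to a benchmark $Y$ also prefers $X'$ to $Y^\varepsilon$. The funds do not depend on the benchmark.

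The MV fund $P1$ alone is $\varepsilon$-separating for $\varepsilon=((\tau-1)/(\tau+1))^2$. This is the known guarantee for one step of steepest descent with exact line search (de Klerk et al. 2017, Theorem 1.2). Our concern is arbitrarily small $\varepsilon$.

## 3. Approximate fund separation

### 3.1. Conditionally sub-Gaussian markets

**Definition 2.** Let $K\ge1$ and let $d\ge1$ be an integer. A market $V$ belongs to $\mathcal M(K,d)$ if there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable $S>0$ with $\mathbb E S^2\le K^2$ such that:

1. the space $\{\mathbb E[X\mid\mathcal G]:X\in V\}$ has dimension at most $d$;
2. every $X\in V$ satisfies
$$\mathbb E\big[e^{X-\mathbb E[X\mid\mathcal G]}\mid\mathcal G\big]\le e^{S^2\operatorname{Var}(X)/2}.\tag{2}$$

When $\mathcal G$ is trivial, we have $d=1$, and (2) says that every standardized portfolio is sub-Gaussian with constant $K$. A nontrivial $\mathcal G$ allows heavy tails through the factors and the volatility $S$.

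**Example 1.** Let the vector of excess returns be $AF+\zeta$, with nonsingular covariance matrix $\Sigma$. Here $A$ is a constant matrix and $F$ is any square-integrable, $\mathcal G$-measurable vector in $\mathbb R^d$. Given $\mathcal G$, let $\zeta$ be centered Gaussian with a random covariance matrix $\Sigma_{\mathcal G}\neq 0$. Then (2) holds with $S^2$ equal to the largest eigenvalue of $\Sigma^{-1/2}\Sigma_{\mathcal G}\Sigma^{-1/2}$. Both volatilities and correlations may be random.

### 3.2. The fund theorem

Throughout the paper, put
$$s=\sqrt\tau,\qquad q=\frac{s-1}{s+1},\qquad \alpha=\max\Big\{1,\frac{\ln(400K)}{\ln(1/q)}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\tau>1$ and $0<\varepsilon<1$, every market in $\mathcal M(K,d)$ has an $\varepsilon$-separating subspace of dimension at most*
$$C\,d\,K^2\Big(\frac{25\tau^2}{\varepsilon}\Big)^{\alpha}.$$

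The bound involves neither the number of assets nor the number of scenarios.

The proof solves all investors' problems at once by an iteration whose error shrinks by the factor $q$ at each step. A step applies a scalar Lipschitz function for each investor and then projects onto $V$. The first operation cannot increase the information needed to describe the investors' joint payoffs to a given accuracy. For the second, (2) ensures that a variable carrying little information has limited total correlation with the market. As a result, each step multiplies the bound on the number of funds by $q^{-2\alpha}$, which is $(400K)^2$ when $\alpha>1$.

### 3.3. An iterative method

Funds can be built without knowing $K$, $d$ or $\mathcal G$.

**Algorithm 1.** Start with $W=\{0\}$, and consider investors from $U(\tau)$ in any order.

- **Step 1.** Optimize the current investor's portfolio within $W$.
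- **Step 2.** Compute $X_u$ and check whether $G_u(W)\ge(1-\varepsilon)G_u(V)$.
- **Step 3.** If the check fails, add $X_u$ as a new fund. Proceed to the next investor.

**Proposition 2.** *In a market in $\mathcal M(K,d)$, Algorithm 1 adds at most $CdK^2(100\tau^2/\varepsilon)^{\alpha+1}$ funds, for every finite or infinite sequence of investors.*

## 4. Sharpness of the fund theorem

### 4.1. The optimal exponent

Let $k(\varepsilon)$ be the least integer such that every market in $\mathcal M(K,d)$ has an $\varepsilon$-separating subspace of dimension at most $k(\varepsilon)$. Define
$$\alpha^-=\liminf_{\varepsilon\to0}\frac{\ln k(\varepsilon)}{\ln(1/\varepsilon)},\qquad \alpha^+=\limsup_{\varepsilon\to0}\frac{\ln k(\varepsilon)}{\ln(1/\varepsilon)}.$$
Theorem 1 gives $\alpha^+\le\alpha$.

**Theorem 2.** *The following hold for every $d\ge1$.*

1. *For each fixed $\tau>1$,*
$$\lim_{K\to\infty}\frac{\alpha^-}{\ln K}=\lim_{K\to\infty}\frac{\alpha^+}{\ln K}=\Big(\ln\frac{\sqrt\tau+1}{\sqrt\tau-1}\Big)^{-1}.$$
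2. *If $\tau\ge2$ and $K\ge8\tau$, then $\frac17\sqrt\tau\ln K\le\alpha^-\le\alpha^+\le2\sqrt\tau\ln K$.*
3. *There is an absolute constant $c_0>0$ such that $\alpha^-\ge c_0(\tau/\ln\tau)^{1/3}$ for all $K\ge\sqrt2$ and all sufficiently large $\tau$.*

The lower bounds use finite-scenario markets whose assets form a tree. Each investor holds the assets on one path, with weights that shrink by almost $q$ per level. Her marginal utility encodes the choice at each level on a separate scale of returns. Sub-Gaussian tails permit $K^{2-o(1)}$ choices per level, which matches the upper bound. The third statement shows that the exponent must grow with $\tau$ even when $K$ is fixed.

### 4.2. The tail condition

Let $\omega:\{2,4,6,\dots\}\to[1,\infty)$ be nondecreasing. Let $\mathcal M_\omega$ be the class of markets in which every portfolio satisfies
$$\big(\mathbb E(X-\mathbb EX)^j\big)^{1/j}\le\omega(j)\sqrt{j\operatorname{Var}(X)}\qquad(j=2,4,6,\dots).\tag{3}$$

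**Theorem 3.** *Fix $\tau>1$. There is a polynomial in $1/\varepsilon$ that bounds the least dimension of an $\varepsilon$-separating subspace in all markets of $\mathcal M_\omega$ if and only if $\omega$ is bounded.*

Bounded $\omega$ is the sub-Gaussian condition. Theorem 3 shows that even an iterated logarithm of additional moment growth rules out a polynomial bound.

### 4.3. The curvature condition

**Proposition 3.** *For every $n\ge1$ and $0<\gamma<1$, there is an $n$-dimensional market $V\in\mathcal M(2,1)$ with the following property. If a subspace $W$ satisfies $G_u(W)\ge\gamma G_u(V)$ for all increasing concave $u$, then $W=V$.*

Thus, within the same class of markets, ASSD always admits a dimension-free list of funds, while SSD may admit no reduction at all.

## 5. Discussion

The results allow short sales, as classical separation theorems do. Luo et al. (2024) exclude short sales, and Theorem 1 makes no claim for that model. Its proof uses the linearity of $P$.

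Like quadratic utility, members of $U(\tau)$ eventually decrease. If an investor's utility is originally given on an interval, fund portfolios that leave the interval are evaluated by its continuation. The lower bounds do not rely on satiation: their utility functions can be made increasing on any prescribed bounded interval (Remark 1).

The constants are not optimized, and Theorem 1 is not a useful numerical estimate for a few dozen assets. One asymptotic regime also remains open. For fixed $K\ge\sqrt2$ and $\tau\to\infty$, we place the exponent between constant multiples of $(\tau/\ln\tau)^{1/3}$ and $\tau^{1/2}$, but do not determine its order.

## 6. Conclusion

In frictionless, conditionally sub-Gaussian markets, the fund separation of MV analysis extends approximately to ASSD with every finite $\tau$. Polynomially many funds serve the whole utility class, regardless of the number of assets, and the exponent obtained is asymptotically optimal as $K\to\infty$. The polynomial bound fails if the curvature bound is removed or if moment growth is relaxed by any unbounded factor.

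## Appendix A: Proofs

We use two standard results.

- *Minimax theorem* (Sion 1958). Let $f$ be continuous on a product of convex sets, convex in $x$ and concave in $y$. If the $x$-set is compact, then $\min_x\sup_yf=\sup_y\min_xf$.
- *Hoeffding's lemma* (Hoeffding 1963). A centered variable $Y$ with range of length $l$ satisfies $\mathbb Ee^Y\le e^{l^2/8}$.

A *sign* is a uniform random variable on $\{-1,1\}$.

**Proof of Proposition 1.** For the "if" part, take $X=X_u$.

For the converse, it suffices to consider the convex set of utility functions with $c=1$ and $u(0)=0$. Fix $X\in V$. For each such $u$, the set
$$W_u=\{X'\in W:\mathbb Eu(X')\ge(1-\varepsilon)\mathbb Eu(X)\}$$
is compact, and it is nonempty by Definition 1. Given $u_1,\dots,u_m$, this applies to all their convex combinations. The minimax theorem therefore gives
$$\sup_{X'\in W}\min_j\{\mathbb Eu_j(X')-(1-\varepsilon)\mathbb Eu_j(X)\}\ge0.$$
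The supremum is attained by strong concavity. Hence the sets $W_u$ have the finite intersection property, and they have a common point. $\square$

### A.1. Upper bounds

Fix $V\in\mathcal M(K,d)$ and put $w=S^2/K^2$, so that $\mathbb Ew\le1$. Let $R$ be a column vector whose entries form an orthonormal basis of $V$.

Let $z$ be a square-integrable random vector in a Euclidean space $E$. Write $\|z\|^2=\mathbb E|z|^2$ and $\Lambda(z)=\mathbb E[zR^\top]$. The coordinatewise projection of $z$ onto $V$ is $Pz=\Lambda(z)R$. The nuclear norm $\|\cdot\|_*$ is the sum of singular values. The triangle and Cauchy–Schwarz inequalities give
$$\|\mathbb E[zy^\top]\|_*\le\|z\|\,\|y\|.\tag{4}$$

For a countably valued random variable $Q$, put $p_y=\mathbb P(Q=y\mid\mathcal G)$ and define the weighted entropy
$$h(Q)=\mathbb E\Big[w\sum_yp_y\ln(1/p_y)\Big].$$
Subadditivity of entropy gives $h(Q,Q')\le h(Q)+h(Q')$. Define
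$$e_i(z)=\inf_{h(Q)\le d2^i}\big\|z-\mathbb E[z\mid\mathcal G,Q]\big\|,\qquad \Gamma(z)=\sqrt d\Big(\|z\|+\sum_{i\ge0}2^{i/2}e_i(z)\Big).$$

**Lemma 1.**

(a) *If $T:E\to E$ is $q$-Lipschitz and $T(0)=0$, then $\Gamma(T(z))\le q\Gamma(z)$.*

(b) *$\Gamma(z\pm z')\le2\Gamma(z)+2\Gamma(z')$.*

(c) *$\|\Lambda(z)\|_*\le3K\Gamma(z)$.*

(d) *$\Gamma(Pz)\le\sqrt d\,\|z\|+29\|\Lambda(z)\|_*$.*

*Proof.* (a) Approximate $T(z)$ by $T(\mathbb E[z\mid\mathcal G,Q])$, and use that conditional expectation is the best approximation in $L^2$.

(b) This follows from $e_0(z\pm z')\le\|z\|+\|z'\|$ and $e_{i+1}(z\pm z')\le e_i(z)+e_i(z')$.

(c) For a given $Q$, let $m=\mathbb E[R\mid\mathcal G,Q]-\mathbb E[R\mid\mathcal G]$. On $\{Q=y\}$, it equals a $\mathcal G$-measurable vector $m_y$. Since $\operatorname{Var}(a^\top R)\le|a|^2$, Jensen's inequality and (2) give
$$p_y\,e^{a^\top m_y}\le e^{S^2|a|^2/2}.$$
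Almost surely this holds for all $y$ and all rational $a$, hence for all $a$. Taking $a=m_y/S^2$ gives $|m_y|^2\le2S^2\ln(1/p_y)$. Therefore
$$\|m\|^2\le2K^2h(Q).\tag{5}$$

Assume $\Gamma(z)<\infty$. Choose $Q_i$ with $h(Q_i)\le d2^i$ and approximation errors $e_i'$ such that $\sum_i2^{i/2}(e_i'-e_i(z))$ is arbitrarily small. Let $\mathcal F_{-1}=\mathcal G$, and let $\mathcal F_i$ be generated by $\mathcal G,Q_0,\dots,Q_i$. Put
$$\Delta_i=\mathbb E[z\mid\mathcal F_i]-\mathbb E[z\mid\mathcal F_{i-1}],\qquad M_i=\mathbb E[R\mid\mathcal F_i]-\mathbb E[R\mid\mathcal G].$$
Then $\|\Delta_0\|\le\|z\|$, and $\|\Delta_i\|\le e'_{i-1}$ for $i\ge1$. Since $h(Q_0,\dots,Q_i)\le d2^{i+1}$, (5) gives $\|M_i\|\le2K\sqrt d\,2^{i/2}$.

As $e_i'\to0$, we have $z=\mathbb E[z\mid\mathcal G]+\sum_i\Delta_i$ in $L^2$. Hence
$$\Lambda(z)=\mathbb E\big[z\,\mathbb E[R\mid\mathcal G]^\top\big]+\sum_{i\ge0}\mathbb E[\Delta_iM_i^\top].$$
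Conditional expectation given $\mathcal G$ is a contraction of rank at most $d$ on $V$, so $\|\mathbb E[R\mid\mathcal G]\|^2\le d$. By (4),
$$\|\Lambda(z)\|_*\le(1+2K)\sqrt d\,\|z\|+2\sqrt2K\sqrt d\sum_{i\ge0}2^{i/2}e_i'.$$
Since $K\ge1$, this proves (c).

(d) Assume $\Lambda(z)\neq0$, and let $\sigma_j$ be its positive singular values. The singular value decomposition gives
$$Pz-\mathbb E[Pz\mid\mathcal G]=\sum_j\sigma_j\zeta_jv_j,$$
where the $v_j\in E$ are orthonormal and $\|\zeta_j\|\le1$.

For $\eta>0$, let $Q_j$ be $\sigma_j\zeta_j/(\eta\sqrt w)$ rounded toward zero, and put $a_j=\sigma_j/\eta$. Then $\mathbb E[wQ_j^2]\le a_j^2$. Since $Q_j$ is an integer and $\mathbb Ew\le1$, we obtain $\mathbb E[w|Q_j|]\le\min\{a_j,a_j^2\}$.

Apply Gibbs' inequality with the distribution on $\mathbb Z$ proportional to $e^{-\beta|\cdot|}$. It gives
$$h(Q_j)\le\beta\min\{a_j,a_j^2\}+\ln\Big(1+\frac2{e^\beta-1}\Big).$$
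For $a_j\ge1$, take $\beta=1/a_j$ to get $h(Q_j)\le1+\ln(1+2a_j)\le3a_j^{1/2}$. For $a_j<1$, take $\beta=a_j^{-1/2}$ and use $e^\beta-1\ge\beta^3/6$ to get $h(Q_j)\le13a_j^{3/2}$. Define
$$\rho(\eta)=\sum_j\min\{a_j^{1/2},a_j^{3/2}\}.$$
Then $Q=(Q_j)_j$ satisfies $h(Q)\le13\rho(\eta)$. Replacing each $\sigma_j\zeta_j$ by $\eta\sqrt w\,Q_j$ has total squared error at most $\sum_j\min\{\sigma_j^2,\eta^2\}\le\eta^2\rho(\eta)$.

The function $\rho$ decreases continuously from $\infty$ to $0$, and $\int_0^\infty\rho=4\|\Lambda(z)\|_*$. Choose $\eta_i$ with $13\rho(\eta_i)=d2^i$. Then
$$\sqrt d\sum_i2^{i/2}e_i(Pz)\le\frac1{\sqrt{13}}\sum_id2^i\eta_i=\frac1{\sqrt{13}}\int_0^\infty\Big(\sum_{i:\eta_i>\eta}d2^i\Big)\,\mathrm d\eta\le\frac{26}{\sqrt{13}}\int_0^\infty\rho.$$
The last expression is at most $29\|\Lambda(z)\|_*$. Together with $\|Pz\|\le\|z\|$, this proves (d). $\square$

We next normalize the investors. Put $\theta=u'(0)\|P1\|$. If $\theta=0$, then $G_u(V)=0$ and the investor can be ignored. Otherwise, replace $u(x)$ by $c\{u(\theta x/c)-u(0)\}/\theta^2$. This rescales $X_u$ and leaves all ratios $G_u(W)/G_u(V)$ unchanged.

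With $\xi=P1/\|P1\|$, a normalized investor has objective
$$\mathbb Eu(X)=\langle\xi,X\rangle-\mathbb Ef(X),$$
where $f(0)=f'(0)=0$ and $\varphi=f'$ has difference quotients in $[1,\tau]$. Her first-order condition is $P\varphi(X_u)=\xi$. It gives $\|X_u\|^2\le\langle\xi,X_u\rangle$, so $\|X_u\|\le1$. The portfolio $\xi/\tau$ shows that $G_u(V)\ge1/(2\tau)$. By (1),
$$1-G_u(W)/G_u(V)\le\tau^2\operatorname{dist}(X_u,W)^2.\tag{6}$$

**Lemma 2.** *For $0<\delta\le1$, there is a subspace $W\subseteq V$ of dimension at most $CdK^2(25/\delta^2)^\alpha$ such that $\operatorname{dist}(X_u,W)\le\delta$ for all normalized investors.*

*Proof.* *Step 1: a contraction.* The map $x\mapsto x+\varphi(x)/s$ is a bijection of $\mathbb R$. Define $T_u$ by
$$T_u\big(x+\varphi(x)/s\big)=x-\varphi(x)/s.$$
Its difference quotients have the form $(s-a)/(s+a)$ with $1\le a\le s^2$. Thus $T_u$ is $q$-Lipschitz, and $T_u(0)=0$. By the first-order condition, $z_u=X_u+\varphi(X_u)/s$ satisfies
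$$z_u=(2P-I)T_u(z_u)+2\xi/s,\qquad X_u=Pz_u-\xi/s.$$
Since $2P-I$ is an isometry, $\|z_u\|\le2/(s(1-q))\le2$. The iterates
$$z_u^0=0,\qquad z_u^{t+1}=(2P-I)T_u(z_u^t)+2\xi/s$$
therefore satisfy $\|z_u^t-z_u\|\le2q^t$.

*Step 2: a finite population.* Take finitely many normalized investors with positive weights $\pi_u$ summing to one. Let $E$ have one coordinate per investor and norm $|x|^2=\sum_u\pi_ux_u^2$. Collect the iterates into $z^t$, and the maps $T_u$ into a coordinatewise map $T$, which is $q$-Lipschitz on $E$. Then
$$z^{t+1}=Py^t-T(z^t),\qquad y^t=2T(z^t)+(2/s)\xi\mathbf 1,$$
where $\mathbf1\in E$ is the all-ones vector, of norm one.

Write $\Gamma_t=\Gamma(z^t)$. Lemma 1(a) and (c) give
$$\|\Lambda(y^t)\|_*\le6Kq\Gamma_t+2,\qquad\sqrt d\,\|y^t\|\le2q\Gamma_t+2\sqrt d.$$
Parts (d) and (b) then give
$$\Gamma_{t+1}\le354Kq\,\Gamma_t+120\sqrt d.$$
Since $\Gamma_0=0$ and $\max\{1,400Kq\}=q^{1-\alpha}$, summing a geometric series yields
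$$\Gamma_t\le1100\sqrt d\,q^{(1-\alpha)(t-1)}\qquad(t\ge1).$$

Put $\eta=\delta/5$, and let $t$ be the least integer with $q^t\le\eta$. Then $q^{t-1}>\eta$, so
$$N:=\|\Lambda(z^t)\|_*\le3300K\sqrt d\,\eta^{1-\alpha}.$$
Keep the $k=\lfloor N^2/\eta^2\rfloor$ largest singular values of $\Lambda(z^t)$, or all of them if there are fewer. The sum of squares of the others is at most $N^2/(k+1)\le\eta^2$. Let $W_\pi$ be spanned by $\xi$ and the portfolios given by the retained right singular vectors. Step 1 and the triangle inequality give
$$\sum_u\pi_u\operatorname{dist}(X_u,W_\pi)^2\le9\eta^2,\qquad\dim W_\pi\le k_0:=1+3300^2dK^2\eta^{-2\alpha}.\tag{7}$$

*Step 3: all investors.* Let $\mathcal P$ be the convex hull of the orthogonal projections in $V$ of rank at most $k_0$. It is compact. Let $\mathcal A$ be the convex hull of the operators $X_u\otimes X_u$ over all normalized investors. By (7),
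$$\sup_{A\in\mathcal A}\min_{\Pi\in\mathcal P}\operatorname{tr}((I-\Pi)A)\le9\eta^2.$$
The minimax theorem gives one $\Pi\in\mathcal P$ with $\langle X_u,(I-\Pi)X_u\rangle\le9\eta^2$ for every normalized $u$.

Let $W$ be spanned by the eigenvectors of $\Pi$ with eigenvalue at least $1/2$. Since $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le k_0$, we have $\dim W\le2k_0$ and $\operatorname{dist}(X_u,W)^2\le18\eta^2\le\delta^2$. $\square$

**Proof of Theorem 1.** Apply Lemma 2 with $\delta=\sqrt\varepsilon/\tau$, and use (6). $\square$

**Proof of Proposition 2.** Let $W^*$ be given by Lemma 2 with $\delta=\sqrt\varepsilon/(2\tau)$, and let $\Pi$ be the orthogonal projection onto it. Let $X_1,X_2,\dots$ be the normalized portfolios added by the algorithm, and let $g_1,g_2,\dots$ be their Gram–Schmidt orthonormalization. By (6),
$$2\delta<\langle X_j,g_j\rangle\le\|\Pi g_j\|+\delta.$$
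Thus $\|\Pi g_j\|>\delta$. Since $\sum_j\|\Pi g_j\|^2\le\dim W^*$, at most $\dim W^*/\delta^2$ funds are added. $\square$

### A.2. Lower bounds

Consider a rooted tree of depth $D\ge1$ in which every internal node has $b$ children. A *tree market* is spanned by pairwise orthogonal assets: a root asset $B$ with $\mathbb EB>0$, and a mean-zero asset $R_v$ for each nonroot node $v$, with a common value $\|R_v\|^2=2\nu^2>0$. Fix $0<p<1$. For a leaf $a$ with path $v_0,v_1,\dots,v_D=a$, define
$$X_a=B+\sum_{t=1}^Dp^tR_{v_t}.$$

**Lemma 3.** *Suppose that for each leaf $a$ there is a function $\varphi_a:\mathbb R\to\mathbb R$ with difference quotients in $[1,\tau]$ such that*
$$\mathbb E[\varphi_a(X_a)R_v]=0\quad\text{for all nonroot }v.\tag{8}$$
*Then every $\varepsilon$-separating subspace has dimension greater than $b^D/2$ whenever*
$$\varepsilon<\frac{\nu^2p^{2D}}{\tau\{\|B\|^2+2\nu^2/(1-p^2)\}}.$$

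*Proof.* Define $u_a'=\theta_a-\varphi_a$, where $\theta_a=\mathbb E[\varphi_a(X_a)B]/\mathbb EB$. Then $u_a'(X_a)$ is orthogonal to every asset, so $X_a$ is optimal for $u_a$.

Suppose $\dim W\le b^D/2$. Project onto the span of the leaf assets. This maps $X_a$ to $p^DR_a$, and $W$ to a space $W'$ with
$$\sum_a\operatorname{dist}(R_a,W')^2=2\nu^2(b^D-\dim W')\ge\nu^2b^D.$$
Some leaf therefore has $\operatorname{dist}(X_a,W)^2\ge\nu^2p^{2D}$. By (1), its investor loses at least $\nu^2p^{2D}/2$, while her optimal gain is at most $\tau\|X_a\|^2/2$. Finally, $\|X_a\|^2\le\|B\|^2+2\nu^2/(1-p^2)$. $\square$

Suppose a class contains such markets for every $D$, with $b,p,\nu$ and $\|B\|$ independent of $D$. Then the lower exponent of that class is at least
$$\frac{\ln b}{2\ln(1/p)}.\tag{9}$$

**Remark 1.** By (8), $\theta_a-\mathbb E\varphi_a(X_a)=\operatorname{Cov}(\varphi_a(X_a),X_a)/\mathbb EB\ge\operatorname{Var}(X_a)/\mathbb EB$. We may shift $B$ by a constant and translate $\varphi_a$ accordingly. Making $\mathbb EB$ small in this way makes $u_a$ increasing on any prescribed bounded interval. It does not affect the class memberships proved below.

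**Lemma 4.** *On a finite probability space, let $B$ and the variables $Y_v,Y_v'$, for nonroot $v$, be pairwise orthogonal. Suppose $\mathbb EB>0$, and that all $Y_v,Y_v'$ have mean zero and norm $\nu>0$. Put $R_v=Y_v+Y_v'$. Suppose that, for every leaf, the variables*
$$Z=B+\sum_{t=1}^Dp^tY_{v_t},\qquad Z'=\sum_{t=1}^Dp^tY'_{v_t}$$
*satisfy $|\Delta Z'|\le q|\Delta Z|$, where $\Delta$ denotes the difference between any two scenarios. Then the hypothesis of Lemma 3 holds.*

*Proof.* We have $X_a=Z+Z'$. Put $\Phi=s(Z-Z')$. If $\Delta X_a=0$, then $\Delta Z=\Delta Z'=0$, so $\Delta\Phi=0$. Otherwise,
$$1=s\frac{1-q}{1+q}\le\frac{\Delta\Phi}{\Delta X_a}\le s\frac{1+q}{1-q}=\tau.$$
Linear interpolation, continued with slope one, gives $\varphi_a$ with $\varphi_a(X_a)=\Phi$. Equation (8) holds because $B$ and every $Y_v-Y_v'$ are orthogonal to all nonroot assets. $\square$

**Lemma 5.** *Let $L\ge1$ and $r\ge2$ be integers with $q^L<1/2$. Put $m=L2^r$, $b=2^r-1$ and $p=q(1-2q^L)$. For every $D$, there is a tree market in $\mathcal M(\sqrt m,1)$ that satisfies the hypothesis of Lemma 3, with $\nu$ and $\|B\|$ independent of $D$.*

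*Proof.* *Construction.* Let the *cell* $(J,x)$ be uniform on $\{0,\dots,L-1\}\times\{-1,1\}^r$. Let $O$ take a different value on each of the $m$ cells. These values form an arithmetic progression with step $8$ and mean $1$.

Label the children of each node by the $b$ nonempty products $\chi$ of coordinates of $x$. Give each node $v$ a sign $N_v$, independent of everything else. Writing $|v|$ for depth, set
$$Y_v=N_v\mathbf 1\{J\equiv|v|\bmod L\},\qquad B=O+Y_{v_0}.$$
For the child $v'$ of $v$ with label $\chi$, set $Y'_{v'}=Y_v\,\chi(x)$. Independence of the signs and orthogonality of the products give the orthogonality required in Lemma 4, with $\nu^2=1/L$.

*The Lipschitz condition.* Fix a leaf and put $\rho=p^L<1/2$. Always $|Z-O|\le2$ and $|Z'|\le2q$. For scenarios in different cells, this gives $|\Delta Z|\ge4$ and $|\Delta Z'|\le4q$.

For scenarios in the same cell, let $t$ be the first depth congruent to $J$ modulo $L$ at which their signs $N_{v_t}$ differ. If there is none, both differences vanish. Otherwise,
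$$|\Delta Z|\ge2p^t\frac{1-2\rho}{1-\rho},\qquad|\Delta Z'|\le\frac{2p^{t+1}}{1-\rho}.$$
The ratio is at most $p/(1-2\rho)\le q$, so Lemma 4 applies.

*Tails.* Every portfolio has the form $X=\gamma O+F$, where $F=\sum_vN_vg_v(J,x)$. Moreover, $\operatorname{Var}(X)=\gamma^2\operatorname{Var}(O)+\mathbb EF^2$. Each cell has probability $1/m$, so $\sum_vg_v^2\le m\,\mathbb EF^2$ in every cell. Hence
$$\mathbb E[e^F\mid J,x]\le e^{m\mathbb EF^2/2}.\tag{10}$$
Since $\operatorname{Var}(O)=16(m^2-1)/3$, Hoeffding's lemma gives $\mathbb Ee^{\gamma(O-1)}\le e^{3\gamma^2\operatorname{Var}(O)/2}$. As $m\ge4$, (2) holds with trivial $\mathcal G$ and $S^2=m$. $\square$

**Proof of Theorem 2.** Since $\mathcal M(K,1)\subseteq\mathcal M(K,d)$, it suffices to prove the lower bounds for $d=1$. For the first two statements, apply Lemma 5 with $r=\lfloor\log_2(K^2/L)\rfloor$. Then $m\le K^2$ and $b\ge K^2/(4L)$.

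*Statement 1.* Take $L=\lceil\ln K\rceil$. The conditions of Lemma 5 hold for large $K$. As $K\to\infty$, we have $p\to q$ and $\ln b/\ln K\to2$. Thus (9) is asymptotic to $\ln K/\ln(1/q)$, and so is the upper bound $\alpha$.

*Statement 2.* For $s\ge\sqrt2$, we have $2/s\le\ln(1/q)\le2.5/s$. Take
$$L=\lceil(s/2)\ln(4s)\rceil\le2\tau.\tag{11}$$
Then $q^L\le1/(4s)$, so $\ln(1/p)\le3.5/s$. Also $b\ge K^2/(8\tau)\ge K$. Hence (9) is at least $s\ln K/7$. For the upper bound, $K\ge16$ gives $\alpha\le(s/2)\ln(400K)\le2s\ln K$.

*Statement 3.* Take the market of Lemma 5 for a curvature ratio $\tau_0\ge2$, with $r=2$ and with $L$ given by (11) for $s=\sqrt{\tau_0}$. Let $x_0>0$ bound all its portfolios $X_a$ from above, uniformly in $D$.

Form a new market with two regimes. With probability $1/m$, returns are those of the old market. Otherwise, $B$ equals a constant $B_0$ and $R_v=\sqrt2\nu N_v'$, with new independent signs $N_v'$. Choose $B_0$, independently of $D$, so that every $X_a$ exceeds $x_0$ in the second regime. This is again a tree market, with the same $\nu$.

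Let $\mathcal G$ record the regime and the cell. For $X=\gamma B+\sum_v\lambda_vR_v$, we have $\mathbb E[X\mid\mathcal G]=\gamma\,\mathbb E[B\mid\mathcal G]$, so $d=1$. Since $\operatorname{Var}(B)\ge\operatorname{Var}(O)/m\ge1$,
$$\operatorname{Var}(X)\ge\nu^2\gamma^2+2\nu^2\sum_v\lambda_v^2.$$
The right side is the quantity $\mathbb EF^2$ in (10). Thus (2) holds with $S^2=m$ in the first regime and $S^2=1$ in the second. The new market lies in $\mathcal M(\sqrt2,1)$.

Define $\tilde\varphi_a(x)=(m-1)(2\varphi_a(x)-x)$ for $x\le x_0$, and continue it with slope one. Its difference quotients lie in $[1,2m\tau_0]$. Let $\lambda_v$ be the weight of $R_v$ in $X_a$. By (8), the two regimes contribute
$$-(1-1/m)\,2\nu^2\lambda_v\qquad\text{and}\qquad(1-1/m)\,2\nu^2\lambda_v$$
to $\mathbb E[\tilde\varphi_a(X_a)R_v]$. These cancel, so Lemma 3 applies whenever $\tau\ge2m\tau_0=8L\tau_0$.

By (9), $\alpha^-\ge(\ln3/7)\sqrt{\tau_0}$. Since $8L\tau_0=O(\tau_0^{3/2}\ln\tau_0)$, for large $\tau$ we may take $\sqrt{\tau_0}$ to be a constant multiple of $(\tau/\ln\tau)^{1/3}$. $\square$

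For Theorem 3 we need branching that is invisible to moments of low order. Extend the tree above its root by a path of $M$ nodes, at depths $-1,\dots,-M$. These count as ancestors of the original nodes. The *lag* of an ancestor is the difference in depth.

**Lemma 6.** *For all $b,\ell\ge2$ there is an $M$, independent of $D$, with the following property. Each node $v$ of positive depth can be assigned a set $A_v$ of its strict ancestors, containing its parent, such that for any nonempty set $I$ of at most $\ell$ such nodes, more than $\ell$ nodes belong to exactly one of the sets $A_v$, $v\in I$.*

*Proof.* Put $m_1=1$. For $i=1,\dots,\ell$, define
$$C_i=(b+2)^{m_i},\qquad l_i=2m_i+(\ell+1)C_i,\qquad m_{i+1}=2l_i,$$
and let $M=m_{\ell+1}$. A ball of radius $m_i$ in the tree has at most $C_i$ nodes. We can therefore greedily choose colors $\kappa_i(v)\in\mathbb Z/C_i\mathbb Z$ so that distinct nodes within distance $m_i$ have different colors.

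Let $A_v$ consist of the parent of $v$ and, for each $i$, the ancestors of $v$ whose lag is in $(m_i,m_{i+1}]$ and whose depth is congruent to $\kappa_i(v)$ modulo $C_i$.

Given $I$, take a deepest $v\in I$. There are at most $\ell-1$ distances from $v$ to the other members, so some interval $(m_i,m_{i+1}]$ contains none of them. Exactly $\ell+1$ members of $A_v$ have lag in $(2m_i,l_i]$. Let $y$ be one of them, and suppose that $y\in A_{v'}$ for another $v'\in I$.

Since $v$ is deepest, the distance between $v$ and $v'$ is at most $2l_i=m_{i+1}$. By the choice of $i$, it is at most $m_i$. The lag of $y$ from $v'$ therefore lies in $(m_i,l_i]$. Consequently, the depth of $y$ is congruent to both $\kappa_i(v)$ and $\kappa_i(v')$. This contradicts the coloring. $\square$

**Proof of Theorem 3.** Suppose first that $\omega\le\omega_0$. Let $X'$ be an independent copy of $X$, and put $\sigma^2=\operatorname{Var}(X)$. Jensen's inequality, (3), and $(2j)!\ge j!\,j^j$ give
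$$\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^{X-X'}\le1+\sum_{j\ge1}\frac{(2\omega_0\sigma)^{2j}(2j)^j}{(2j)!}\le e^{8\omega_0^2\sigma^2}.$$
Thus $\mathcal M_\omega\subseteq\mathcal M(4\omega_0,1)$, and Theorem 1 applies.

Now suppose that $\omega$ is unbounded. Fix any $b\ge2$, and choose $\ell\ge2$ with $\omega(j)\ge\sqrt{b+1}$ for all even $j>\ell$. Take the sets of Lemma 6, give all nodes independent signs $N_v$, and put $p=q/3$. Let $v_{-M},\dots,v_0$ be the nodes of nonpositive depth. Define
$$B=1+\sum_{t=-M}^0p^tN_{v_t},\qquad Y_v=N_v,\qquad Y_v'=\prod_{y\in A_v}N_y,$$
where $v$ has positive depth.

By Lemma 6, any product of between one and $\ell$ distinct members of $\{N_v\}\cup\{Y_v'\}$ is a nonconstant monomial in the signs, and so has mean zero. These variables therefore have the same joint moments as independent signs up to order $\ell$. In particular, the orthogonality in Lemma 4 holds, with $\nu=1$.

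Fix a leaf and two scenarios. Let $t\ge-M$ be the first depth at which their signs on the path differ. If there is none, $\Delta Z=\Delta Z'=0$. Otherwise, since $Y_v'$ depends only on strict ancestors of $v$,
$$|\Delta Z|\ge2p^t\frac{1-2p}{1-p},\qquad|\Delta Z'|\le\frac{2p^{t+1}}{1-p}.$$
The ratio is at most $p/(1-2p)\le q$. Hence Lemmas 4 and 3 apply.

It remains to check (3). Write
$$X-\mathbb EX=\sum_v\gamma_vN_v+\sum_v\lambda_vY'_v,\qquad\sigma^2=\sum_v\gamma_v^2+\sum_v\lambda_v^2.$$
For even $j\le\ell$, the $j$th moment equals that of a weighted sum of independent signs. It is at most $(j-1)!!\,\sigma^j\le j^{j/2}\sigma^j$.

For larger $j$, group each $Y'_{v'}$ with the parent $v$ of $v'$. This gives $X-\mathbb EX=\sum_vN_vg_v$, where $g_v$ depends only on the signs of strict ancestors of $v$ and
$$g_v^2\le(b+1)\Big(\gamma_v^2+\sum_{v'\text{ child of }v}\lambda_{v'}^2\Big).$$
Revealing the signs in order of depth gives $\mathbb Ee^{\beta(X-\mathbb EX)}\le e^{\beta^2(b+1)\sigma^2/2}$ for all real $\beta$. For $\sigma>0$, use $|y|^j\le(j/(e\beta))^je^{\beta|y|}$ with $\beta=\sqrt{j/((b+1)\sigma^2)}$. This yields
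$$\big(\mathbb E(X-\mathbb EX)^j\big)^{1/j}\le2^{1/j}\sqrt{(b+1)j/e}\;\sigma\le\omega(j)\sqrt j\,\sigma.$$

These markets thus belong to $\mathcal M_\omega$ for every $D$, and $\|B\|$ does not depend on $D$. By (9), any polynomial bound has degree at least $\ln b/(2\ln(3/q))$. Since $b$ was arbitrary, no such bound exists. $\square$

**Proof of Proposition 3.** Fix $H>16/\gamma$, and let $\pi>0$ be small. Let $J\in\{0,\dots,n\}$ have $\mathbb P(J=j)=\pi^j$ for $j\ge1$. With signs $N_i$ independent of each other and of $J$, define
$$R_i=\tfrac12+a_i(J)N_i,\qquad a_i(j)=\begin{cases}H^j,&j\ne i,\\1,&j=i.\end{cases}$$

For $X=\sum_i\lambda_iR_i$, the variable $X-\mathbb EX$ is symmetric, has variance at least $|\lambda|^2$, and is bounded by $\sqrt nH^n|\lambda|$. Thus
$$\mathbb Ee^{X-\mathbb EX}\le e^{|\lambda|^2/2}+n\pi\big\{\cosh(\sqrt nH^n|\lambda|)-1\big\}.$$
For small $\pi$, this is at most $e^{2|\lambda|^2}$ for all $\lambda$, because $(\cosh(ct)-1)/(e^{2t^2}-e^{t^2/2})$ is bounded on $t>0$ for each fixed $c$. Hence the market is $n$-dimensional and belongs to $\mathcal M(2,1)$.

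For $j=1,\dots,n$, consider the increasing concave function
$$u_j(x)=x-2^{n+1}\pi^{-j}\max\{-x-H^{j-1},0\}.$$
The asset $R_j$ incurs no penalty when $J\le j$. Therefore $\mathbb Eu_j(R_j)\ge\frac12-2^{n+1}n\pi H^n\ge\frac14$ for small $\pi$.

Suppose $\mathbb Eu_j(X)\ge0$, and put $A=\sum_ia_i(j)|\lambda_i|$. Then $\mathbb EX\le A/2$, and $X\le-A/2$ with probability at least $2^{-n}\pi^j$. Thus
$$0\le A/2-2(A/2-H^{j-1}).$$
It follows that $A\le4H^{j-1}$ and $\sum_{i\ne j}|\lambda_i|\le4/H$. In particular, the supremum defining $G_{u_j}(W)$ is attained.

If $G_{u_j}(W)\ge\gamma/4$, an optimal portfolio in $W$ also has $\sum_i|\lambda_i|\ge\gamma/2$. Hence
$$|\lambda_j|\ge\gamma/2-4/H>4/H\ge\sum_{i\ne j}|\lambda_i|.$$
The weight vectors obtained for $j=1,\dots,n$ form a strictly diagonally dominant matrix. They are linearly independent, so $W=V$. $\square$
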